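# The Last Policy of Stochastic Value Aggregation: Exact Rates and a Dimension Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Value aggregation trains each policy on all the samples gathered by its predecessors. Its last policy is known to converge when a stability constant $\theta$ is below one and expectations are exact. With a fixed number of samples per iteration, however, the known bound has an error floor and grows linearly with the complexity of the policy class. We determine the worst-case expected error of the last policy for every number of iterations $N$, batch size $m$ and dimension $d$, up to constants that depend only on $\theta$. There is no floor. With $M=mN$ samples, dimension costs nothing up to $d=\sqrt M$, and beyond this threshold it adds an error of exact order $\ln\min\{N,d^2/M\}/M$. The lower bound holds in a two-stage problem in which all policies induce the same expected loss function. We also prove a high-probability bound and give two conditions, each of which removes the logarithm.

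## 1 INTRODUCTION

In imitation learning (IL), a learner uses an expert's advice to solve a sequential decision problem. A standard approach is value aggregation (Ross et al., 2011; Ross and Bagnell, 2014). The learner runs its current policy, adds the visited states to a dataset, and fits the next policy to the whole dataset. Regret bounds show that some policy in the resulting sequence is good, but in practice one returns the last.

Cheng and Boots (2018) justified this practice for problems whose stability constant satisfies $\theta<1$. With exact expectations, they showed that the error after $N$ iterations is $O(N^{2\theta-2})$ and that this rate is tight. Their finite-sample bound has no matching lower bound. Its error vanishes for $\theta>0$ only if the batches grow, and it contains a covering-number term and logarithmic factors. They observe that at $\theta=0$ it recovers the rate of empirical risk minimization (ERM) on i.i.d. data up to a logarithm.

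Later work treats this kind of feedback as continuous online learning (Cheng et al., 2020) or performative prediction (Perdomo et al., 2020). It gives finite-sample rates for gradient methods (Mendler-Dünner et al., 2020; Drusvyatskiy and Xiao, 2023), for mixtures of iterates (Farina and Perdomo, 2026a), and for cutting-plane methods (Farina and Perdomo, 2026b). These results do not cover the last minimizer of the aggregated data. For ERM itself, the dimension-free bounds of Shalev-Shwartz et al. (2009) and Klochkov and Zhivotovskiy (2021) assume independent samples, and the bounds of Bibaut et al. (2021) for adaptively collected data depend on entropy.

In this paper we find the exact rate. Suppose that $m$ samples are drawn per iteration, $M=mN$, and the policy has $d$ parameters. For $\theta\ne1/2$, the worst-case expected error of the last policy is of order

$$
\theta^2N^{2\theta-2}+\frac{1+\ln_+\min\{N,\ d^2/M\}}{M},
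$$

where $\ln_+=\max\{0,\ln\}$. At $\theta=1/2$ there is a further term $\ln N/M$. Thus one sample per iteration suffices for convergence in any dimension. The complexity term can be reduced to a logarithm, and no further even at $\theta=0$. This logarithm appears precisely when $d$ passes $\sqrt M$.

A scalar example (Section 4) accounts for the terms that do not involve $d$. Section 5 proves the upper bound and the matching high-dimensional lower bound, and Section 6 shows how the logarithm can be avoided.

## 2 PROBLEM SETUP

Consider a Markov decision process with horizon $T$, accumulated cost $J$, and an expert $\pi^*$. Policies $\pi_x$ are parametrized by a compact convex set $\mathcal X\subset\mathbb R^d$ with the Euclidean norm.

A *sample* $s$ is a state–time pair. Let $\mathcal D_y$ be its law when the time is uniform on $\{0,\dots,T-1\}$ and the state is reached by running $\pi_y$. Let $f(x;s)$ be the expert's advantage function $Q_{\pi^*}-V_{\pi^*}$ at $s$, averaged over the action of $\pi_x$, and set

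$$
F(y,x)=\mathbb E_{s\sim\mathcal D_y}[f(x;s)].
$$

The performance difference lemma (Kakade and Langford, 2002) states that $J(\pi_x)=J(\pi^*)+TF(x,x)$. We measure a policy by its *gap*

$$
\Delta(x)=F(x,x)-\min_{z\in\mathcal X}F(x,z).
$$

If $\tilde\epsilon=\sup_y\min_zF(y,z)$ denotes the approximation error used by Cheng and Boots (2018), then

$$
J(\pi_x)\le J(\pi^*)+T\big(\tilde\epsilon+\Delta(x)\big).
$$

In all our examples $\tilde\epsilon=0$ and this holds with equality.

## 3 VALUE AGGREGATION WITH FINITE SAMPLES

AggreVaTe starts from a fixed $x_1\in\mathcal X$. In iteration $n$ it draws $m$ independent samples $s_{n,1},\dots,s_{n,m}$ from $\mathcal D_{x_n}$ and computes

$$
x_{n+1}=\arg\min_{x\in\mathcal X}\sum_{i=1}^n\sum_{k=1}^m f(x;s_{i,k}).
$$

We study $x_{N+1}$ for $N\ge2$, under the structural assumptions of Cheng and Boots (2018, Theorem 4).

**Assumption 1.** For every $s$, the function $f(\cdot;s)$ is differentiable and $\alpha$-strongly convex, and $\|\nabla f(x;s)\|\le G$ on $\mathcal X$.

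**Assumption 2.** For all $x,y,y'\in\mathcal X$, $\|\nabla_2F(y,x)-\nabla_2F(y',x)\|\le\beta\|y-y'\|$, where $\nabla_2$ is the gradient in the second argument. The stability constant $\theta=\beta/\alpha$ is less than one.

For constant batches, their analysis bounds the error with probability $1-\delta$ by

$$
\frac{G^2}{\alpha}\,\tilde O\!\left(\Big(\frac{\theta^2}{m}+\frac1M\Big)\Big(\ln\frac1\delta+C_{\mathcal X}\Big)\right),\tag{1}
$$

where $C_{\mathcal X}$ is a covering-number constant, typically proportional to $d$.

Below, $\lesssim$ and $\asymp$ hide positive constants that depend only on $\theta$. Rescaling parameters and costs preserves both $\theta$ and $\alpha\Delta/G^2$, so each proof may use convenient values of $\alpha$ and $G$. We define

$$
R_N=\theta^2N^{2\theta-2}+\frac{1+\mathbf 1\{\theta=1/2\}\ln N}{mN}.
$$

## 4 WHICH ERRORS ARE UNAVOIDABLE?

**A Motivating Example.** Choose $T\ge2$ so that $\theta'=\theta T/(T-1)\le1$. The policy $x\in\mathcal X=[-1,1]$ always plays the action $x$. A state is a pair $(\sigma,\zeta)$ with $\sigma=\pm1$ and $0\le\zeta\le1/2$, and action $a$ costs $a^2/2-\sigma a+\zeta$.

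Initially $\sigma$ is uniform and $\zeta=0$. After the first action $a$, a new sign is drawn with mean $\theta'a$, and $\zeta$ becomes $\theta\theta'a^2/2$. The state then stays fixed. The expert plays $\sigma(1-\sqrt{1-2\zeta})$, which costs zero, so advantages equal costs. Therefore

$$
F(y,x)=\tfrac12(x-\theta y)^2,\qquad \Delta(x)=\tfrac12(1-\theta)^2x^2,
$$

and the assumptions hold with $\alpha=1$, $G=2$ and $\beta=\theta$.

The iterate $x_{n+1}$ is the average of all signs sampled so far. This is a batched form of the elephant random walk (Schütz and Trimper, 2004), whose change of behavior at $\theta=1/2$ is well known. Conditioning on $x_n$ gives

$$
\mathbb E x_{n+1}^2\ge\Big(1-\frac{1-\theta}{n}\Big)^2\mathbb E x_n^2+\frac{1-\theta^2}{mn^2}.
$$

Take $x_1=1$ and use $1-\frac{1-\theta}{n}\ge(1-\frac1n)^{1-\theta}$ for $n\ge2$. Then

$$
\mathbb E\Delta(x_{N+1})\ge\frac{(1-\theta)^2}{2}N^{2\theta-2}\Big(\theta^2+\frac{1-\theta^2}{m}\sum_{n=1}^Nn^{-2\theta}\Big)\gtrsim R_N.\tag{2}
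$$

In this example the policy affects the mean of the next loss, which is the effect that $\theta$ measures. A policy can also affect the *direction of the noise* in the next loss, and Assumption 2 does not restrict this. We show next that this second effect is harmless in low dimension and costly in high dimension.

## 5 THEORETICAL ANALYSIS

### 5.1 The Rate of the Last Policy

**Theorem 1.** *Under Assumptions 1 and 2,*

$$
\mathbb E\Delta(x_{N+1})\lesssim\frac{G^2}{\alpha}\left(R_N+\frac{\ln_+\min\{N,d^2/M\}}{M}\right).\tag{3}
$$

*Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\Delta(x_{N+1})\lesssim\frac{G^2}{\alpha}\left(R_N\ln\frac2\delta+\frac{\ln_+\min\{M,d^2/M\}}{M}\right).\tag{4}
$$

Compared with (1), the floor is gone and the dimension enters only through a bounded logarithm. In (4), this logarithm does not multiply the confidence term. The next theorem shows that it cannot be dropped.

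**Theorem 2.** *There are universal constants $c,C>0$ with the following property. For all $N\ge2$ and $m,d\ge1$, there is a problem with horizon two, finitely many states and at most $d$ parameters that satisfies Assumption 1 and the following.*

1. *$F(y,x)$ does not depend on $y$, so Assumption 2 holds with $\beta=0$.*
2. *The expert belongs to the policy class and is optimal in it.*
3. *The last policy satisfies*

$$
\mathbb E\Delta(x_{N+1})\ge\frac{cG^2}{\alpha M}\Big(\ln\min\{N,d^2/M\}-C\Big).
$$

**Corollary 1.** *Fix $\alpha$, $G$ and $\theta\in[0,1)$. The supremum of $\mathbb E\Delta(x_{N+1})$ over problems with at most $d$ parameters that satisfy Assumptions 1 and 2 has the same order as the right side of (3).*

*Proof.* Theorem 1 gives the upper bound. Both (2) and Theorem 2 give lower bounds, because a problem with $\beta=0$ is admissible for every $\theta$. If the logarithm exceeds $2C$, Theorem 2 supplies the logarithmic term. Otherwise that term is $O(1/M)$ and is covered by (2). ∎

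If any one fixed policy collected all the data in Theorem 2, ERM would have expected gap $O(G^2/(\alpha M))$ (Shalev-Shwartz et al., 2009). The logarithm is therefore caused by interaction alone.

A logarithm also occurs for the last iterate of stochastic gradient descent (Shamir and Zhang, 2013; Harvey et al., 2019). For convex objectives it can occur even in dimension one (Beretta et al., 2026). Like Harvey et al., we accumulate small errors over many time scales. A gradient step, however, sees only one subgradient, whereas AggreVaTe minimizes every sampled loss in full. Each error must therefore be hidden from the earlier data, and Theorem 1 shows that this requires $d\gtrsim\sqrt M$.

### 5.2 Proof of Theorem 1

We first bound the distance from the iterates to an equilibrium. Since the losses have no smoothness bound, a distance of $M^{-1/2}$ does not imply a gap of $1/M$. We therefore construct a good policy that is much closer to the last iterate, and then compare the two.

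**Preliminaries.** Set $\alpha=G=1$, so that $\mathcal X$ has diameter at most $2$. Quadratic growth around a minimizer gives the following standard fact.

**(P)** If $g$ is $\lambda$-strongly convex with minimizer $x$ and $h$ is $b$-Lipschitz, then $(g+h)(x)-\min(g+h)\le b^2/(2\lambda)$. If $g+h$ is also $\lambda$-strongly convex, its minimizer is within $b/\lambda$ of $x$.

By (P), the map $y\mapsto\arg\min F(y,\cdot)$ is a $\theta$-contraction. Translate its fixed point to $0$, and subtract $f(0;s)$ from each loss. The subtraction changes neither the algorithm nor $\Delta$. Put $\phi=F(0,\cdot)$, so that $\phi(0)=0$ and $\phi(x)\ge\|x\|^2/2$.

Following Drusvyatskiy and Xiao (2023), we regard the losses as biased samples of $\phi$. By Assumption 2, $F(y,\cdot)-\phi$ is $\theta\|y\|$-Lipschitz. In particular,

$$
|F(y,x)-\phi(x)|\le\theta\|y\|\|x\|\le\tfrac12\phi(x)+\theta^2\|y\|^2.\tag{5}
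$$

The first inequality gives $F(x,x)\le3\phi(x)$ and $\min_zF(x,z)\ge-\|x\|^2/2\ge-\phi(x)$. Hence $\Delta\le4\phi$, and it suffices to bound $\phi(x_{N+1})$.

Number the samples $s_1,\dots,s_M$. Let $y_t$ be the policy that generated $s_t$, and let $\mathbb E_{t-1}$ denote expectation given the first $t-1$ samples. Define

$$
\ell_t=f(\cdot;s_t),\qquad L_t=\sum_{i\le t}\ell_i,\qquad z_t=\arg\min_{\mathcal X}L_t,\qquad \Psi_t=-L_t(z_t),
$$

with $z_0=0$. Also put $b_t=\theta\|y_t\|$ and $\bar b=\frac1M\sum_tb_t$. Then $x_{n+1}=z_{mn}$ and $\mathbb E_{t-1}\ell_t=F(y_t,\cdot)$. Strong convexity and (P) give

$$
\tfrac t2\|z_t\|^2\le\Psi_t,\qquad L_t(z_{t-1})-L_t(z_t)\le\tfrac1t,\qquad\|z_t-z_{t-1}\|\le\tfrac2t.\tag{6}
$$

We use the norms $\|X\|_{\psi_p}=\inf\{a>0:\mathbb E e^{(\|X\|/a)^p}\le2\}$ for $p=1,2$. For scalar $X$, we have $\|X^2\|_{\psi_1}=\|X\|_{\psi_2}^2$, and $|X|\le\|X\|_{\psi_1}\ln(2/\delta)$ with probability at least $1-\delta$.

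We also use Azuma's inequality in Euclidean space (Pinelis, 1994). If $X$ is a sum of martingale differences with norms bounded by constants $a_t$, then $\Pr(\|X\|\ge u)\le2\exp(-u^2/(2\sum a_t^2))$. Consequently $\|X\|_{\psi_2}\lesssim(\sum a_t^2)^{1/2}$.

**Distance to the equilibrium.** The first lemma avoids uniform convergence by substituting $\phi$ for the losses that have not yet arrived.

**Lemma 1.** *There is a universal constant $C_0$ such that, for $1\le k\le M$,*

$$
\big\|\sqrt{2\Psi_k/k}\big\|_{\psi_2}\le\frac1k\sum_{t\le k}\|b_t\|_{\psi_2}+\frac{C_0}{\sqrt k}.
$$

*Proof.* For $0\le t\le k$, the function $L_t+(k-t)\phi$ is $k$-strongly convex and vanishes at $0$. Let $p_t$ be its minimizer and $-U_t$ its minimum. Then $U_0=0$, $U_k=\Psi_k$ and $k\|p_t\|^2/2\le U_t$.

Consecutive functions differ by $\ell_t-\phi$, which is $2$-Lipschitz. By (P) and (5),

$$
U_t-U_{t-1}\le\phi(p_{t-1})-\ell_t(p_{t-1})+\frac2k\le b_t\|p_{t-1}\|+\xi_t+\frac2k,
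$$

where $\xi_t=F(y_t,p_{t-1})-\ell_t(p_{t-1})$ is a martingale difference with $|\xi_t|\le2\|p_{t-1}\|$.

Let $Q_t=\sqrt{(2U_t+1)/k}$, which is at least $\max\{\|p_t\|,k^{-1/2}\}$. By concavity of the square root,

$$
Q_t-Q_{t-1}\le\frac{U_t-U_{t-1}}{kQ_{t-1}}\le\frac{b_t}{k}+\frac{\xi_t}{kQ_{t-1}}+\frac{2}{k^{3/2}}.
$$

The middle term is a martingale difference bounded by $2/k$. Sum over $t$ and apply Azuma's inequality. ∎

**Proposition 1.** *Each of the following variables has $\psi_1$-norm $\lesssim R_N$: $\Psi_k/M$ for $M/4\le k\le M$; $b_t^2$ for $M/4<t\le M$; and $\bar b^2$.*

*Proof.* The case $\theta=1/2$ is treated in Appendix A. Suppose $\theta\neq1/2$. Let $e_n=\|x_n\|_{\psi_2}$, and let $\bar e_n$ be the average of $e_1,\dots,e_n$. Lemma 1 and (6) give $e_{n+1}\le\theta\bar e_n+C_0/\sqrt{mn}$, so

$$
\bar e_{n+1}\le\Big(1-\frac{1-\theta}{n+1}\Big)\bar e_n+\frac{2C_0}{\sqrt m\,(n+1)^{3/2}}.
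$$

Since $e_1\lesssim1$ and $\prod_{i=l+1}^n(1-\frac{1-\theta}{i})\le2(l/n)^{1-\theta}$, we obtain

$$
\bar e_n\lesssim n^{\theta-1}\Big(1+m^{-1/2}\sum_{l\le n}l^{-1/2-\theta}\Big)\lesssim n^{\theta-1}+(mn)^{-1/2}.
$$

Thus $\theta\bar e_n\lesssim\sqrt{R_n}$ and $e_{n+1}\lesssim\sqrt{R_n}$.

The first of these bounds handles $\bar b$ and, by Lemma 1, $\Psi_k$. The second handles $b_t$ when sample $t$ belongs to an iteration $n\ge2$, because then $n-1\ge N/8$ and $R_{n-1}\asymp R_N$. If $n=1$, then $N<4$ and $b_t\le2\theta\lesssim\sqrt{R_N}$. ∎

**A good policy near the last iterate.** The next proof adapts the moving comparator used for gradient methods by Zamani and Glineur (2025) and Liu and Zhou (2024). Here the curvature of the aggregated loss absorbs both the noise and the bias.

**Lemma 2.** *Let $k$ be an integer in $[M/2,M]$, and let $j\in[1,M]$. There is a point $u\in\mathcal X$, determined by the first $k$ samples, such that*

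$$
\phi(u)+\frac{L_k(u)-L_k(z_k)}{j}\le\frac4M\ln\frac Mj+Y,\qquad\text{where }\|Y\|_{\psi_1}\lesssim R_N.
$$

*Proof.* Let $k_0=\lceil M/4\rceil$ and $w_t=1/(k+j-t)$. For $k_0<t\le k$, we have $w_t(1-w_{t-1})=w_{t-1}$ and $w_t/2\le w_{t-1}\le1/2$. Define

$$
u_{k_0}=0,\qquad u_t=(1-w_{t-1})u_{t-1}+w_{t-1}z_{t-1}.
$$

Put $P_t=L_t(u_t)-L_t(z_t)$ and $\nu_t=w_t\|u_t-z_{t-1}\|$. Both $u_t$ and $\nu_t$ are determined by the first $t-1$ samples.

Strong convexity of $L_{t-1}$ gives

$$
L_{t-1}(u_t)-L_{t-1}(z_{t-1})\le(1-w_{t-1})P_{t-1}-\frac{t-1}{2}w_{t-1}\|u_t-z_{t-1}\|^2.
$$

Multiply by $w_t$, and use (6) and $t-1\ge M/4$:

$$
w_tP_t\le w_{t-1}P_{t-1}-\frac M{16}\nu_t^2+w_t\big(\ell_t(u_t)-\ell_t(z_{t-1})\big)+\frac{4w_t}{M}.
$$

The term involving $\ell_t$ lies in $[-\nu_t,\nu_t]$. Let $\xi_t$ be its deviation from its conditional mean. That mean is at most

$$
w_t\big(\phi(u_t)-\phi(z_{t-1})\big)+b_t\nu_t\le\phi(u_{t-1})-\phi(u_t)+\frac M{32}\nu_t^2+\frac{8b_t^2}{M},
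$$

where we used $\phi(u_t)\le(1-w_{t-1})\phi(u_{t-1})+w_{t-1}\phi(z_{t-1})$. Summing over $k_0<t\le k$ gives

$$
\phi(u_k)+\frac{P_k}{j}\le w_{k_0}\Psi_{k_0}+\frac4M\sum_tw_t+\frac8M\sum_tb_t^2+\sum_t\Big(\xi_t-\frac M{32}\nu_t^2\Big).
$$

Here $w_{k_0}\le4/M$ and $\sum_tw_t\le2+\ln(M/j)$. Proposition 1 controls the first and third terms. If $X$ denotes the last sum, Hoeffding's lemma gives $\mathbb E e^{MX/16}\le1$. The positive part of $X$ therefore has $\psi_1$-norm at most $16/M$. Since $R_N\ge1/M$, the point $u=u_k$ has the required property. ∎

**Two comparisons.** We can pass from $u$ to $z_M$ in two ways. The first uses the dimension and is proved in Appendix A.

**Lemma 3.** *Fix $0<\varepsilon\le r$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all $x,x'\in\mathcal X$ with $\|x\|,\|x'\|\le r$, $\|x-x'\|\le\varepsilon$ and $L_M(x)\le L_M(x')$ satisfy*

$$
\phi(x)\lesssim\phi(x')+r^2+\bar b^2+\frac{(1+\varepsilon)\ln(2/\delta)+\varepsilon d\ln(2r/\varepsilon)}{M}.
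$$

The second applies algorithmic stability (Bousquet and Elisseeff, 2002) to the last few samples.

**Lemma 4.** *Let $j$ be an integer in $[1,M/2]$, and let $\gamma\ge0$. Suppose that $\mathbb E\ell_t(z_M)\ge\mathbb EF(y_t,z_M)-\gamma/M$ for every $t>M-j$. Then*

$$
\mathbb E\phi(z_M)\lesssim R_N+\frac{\gamma+\ln(M/j)}{M}.
$$

*Proof.* Take $u$ from Lemma 2 with $k=M-j$. Since $L_M(z_M)\le L_M(u)$ and $L_k(z_M)\ge L_k(z_k)$,

$$
\sum_{t>k}\ell_t(z_M)\le\sum_{t>k}\ell_t(u)+L_k(u)-L_k(z_k).
$$

For $t>k$, the hypothesis and (5) give

$$
\mathbb E\ell_t(z_M)\ge\tfrac12\mathbb E\phi(z_M)-\mathbb Eb_t^2-\gamma/M,\qquad\mathbb E\ell_t(u)\le\tfrac32\mathbb E\phi(u)+\mathbb Eb_t^2.
$$

Take expectations, divide by $j$, and apply Lemma 2 and Proposition 1. ∎

*Proof of Theorem 1.* Let $\kappa=\max\{1,d/\sqrt M\}$ and $j=\max\{1,M/\kappa^4\}$. Then $\ln(M/j)\le2\ln_+\min\{M,d^2/M\}$. Take $u$ from Lemma 2 with $k=M$, and put

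$$
B=C_1\Big(R_N\ln\frac2\delta+\frac1M\ln\frac Mj\Big).
$$

If $C_1$ is large enough in terms of $\theta$, then $B\ge1/M$, and with probability at least $1-\delta/2$,

$$
\phi(u)\le B,\qquad\bar b^2\le B,\qquad\|z_M-u\|^2\le\frac2M\big(L_M(u)-L_M(z_M)\big)\le\frac{2jB}{M}.
$$

We may assume $B\le1$, since $\phi\le2$. If $j=1$, the Lipschitz property gives $\phi(z_M)\le B+\sqrt{2B/M}\lesssim B$.

Otherwise, apply Lemma 3 to $x=z_M$ and $x'=u$, with $r=3\sqrt B$, $\varepsilon=r/\kappa^2$ and failure probability $\delta/2$. Its conditions hold because $\|u\|\le\sqrt{2B}$ and $\|z_M-u\|\le\sqrt{2B}/\kappa^2$. The dimension term satisfies

$$
\frac{\varepsilon d\ln(2r/\varepsilon)}{M}\le\frac{r}{\sqrt M}\cdot\frac{\ln(2\kappa^2)}{\kappa}\lesssim B.
$$

Again $\phi(z_M)\lesssim B$, which proves (4). Integrating over $\delta$ gives the expectation bound with logarithm $\ln_+(d^2/M)$.

It remains to prove the expectation bound with logarithm $\ln N$. Replace a sample $s_t$ of the last batch by a conditionally independent copy, and let $z_M'$ be the new minimizer. By (P), $\|z_M-z_M'\|\le2/M$. Also,

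$$
\mathbb E\ell_t(z_M')=\mathbb EF(y_t,z_M')=\mathbb EF(y_t,z_M).
$$

So Lemma 4 applies with $j=m$ and $\gamma=2$. The smaller of the two expectation bounds is (3). ∎

### 5.3 Proof of Theorem 2

The idea is as follows. When $2j$ samples remain, the environment selects a direction in which the expected loss has a penalty of slope about $j^{-1/2}$ that no earlier sample has revealed. It then places mean-zero noise in this direction for $j$ samples. The noise moves the minimizer by about $\sqrt j/M$, and with constant probability too few samples remain to move it back. This costs about $1/M$ for each dyadic value of $j$.

The hidden penalties are a version of the random-subset losses of Feldman (2016). Storing samples in the iterate is a device from lower bounds for gradient descent (Schliserman et al., 2025).

**Scales and directions.** Let $j_0\ge12$ be a universal constant, fixed below. Let $\mathcal J$ be the set of $j\in\{m,2m,4m,\dots\}$ such that

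$$
\max\{j_0,(150M/d)^2\}\le j\le M/2.
$$

Since $M\ge N$, there is a universal constant $C'$ with

$$
|\mathcal J|\ge\log_2\min\{N,d^2/M\}-C'.\tag{7}
$$

If $\mathcal J$ is empty, the claimed bound is nonpositive for $C$ large enough, and the cost $a^2/2$ with expert action $0$ suffices. So assume that $\mathcal J$ is nonempty, which implies $d\ge150$.

*Epoch $j$* consists of the samples with $M-2j<t\le M-j$. The epochs are disjoint, and each consists of whole iterations.

Give each $j\in\mathcal J$ its own block of $d_j=\lceil40M/\sqrt j\rceil$ coordinates. Add one memory coordinate, with unit vector $e_0$. Summing a geometric series, the total dimension is at most $1+41\cdot3.42\,d/150\le d$.

Block $j$ contains an ordered set $\mathcal V_j$ of at least $e^{d_j/8}\ge e^{5M/\sqrt j}$ unit vectors whose pairwise inner products are at most $1/2$. To obtain it, select normalized sign vectors greedily. By Hoeffding's inequality, each selection excludes at most an $e^{-d_j/8}$ fraction of all sign vectors.

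**Penalties.** Put $\rho_j=\sqrt j/M$. For a *mask* $S\subseteq\mathcal V_j$, let $h_S$ be the convolution of

$$
x\mapsto\max\Big\{0,\ \max_{v\in S}\langle v,x\rangle-\rho_j\Big\}
$$

with a smooth symmetric probability density supported in the ball of radius $\rho_j/10$. Set $h_\emptyset=0$. Then $h_S$ is smooth, convex, nonnegative and $1$-Lipschitz. It depends only on block $j$, and $h_S(0)=0$.

For $v\in\mathcal V_j$ and $r\in[1.2\rho_j,1.6\rho_j]$,

$$
h_S(rv)=\mathbf 1\{v\in S\}(r-\rho_j),\qquad\nabla h_S(rv)=\mathbf 1\{v\in S\}\,v.\tag{8}
$$

Indeed, every $x$ within $0.2\rho_j$ of $rv$ satisfies $\langle v,x\rangle\ge\rho_j\ge\langle v',x\rangle$ for all other $v'\in\mathcal V_j$. The unsmoothed function is therefore affine on that ball.

A random mask is drawn as follows. Select block $j$ with probability $j^{-1/2}$, and take a uniformly random subset of $\mathcal V_j$. With the remaining probability, take $S=\emptyset$. This is well defined because $\sum_{j\in\mathcal J}j^{-1/2}\le3.42/\sqrt{j_0}<1$.

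**The decision process.** A state consists of a label $n\in\{0,\dots,N\}$, a mask $S$, a tag $\tau\in\{1,\dots,M^2\}$, a sign $\sigma$, and a direction $v\in\{0\}\cup\bigcup_j\mathcal V_j$. Call $\omega=(n,S,\tau)$ its *record*. Assign to the finitely many records numbers $\mu_\omega\in(0,1)$ that are linearly independent over $\mathbb Q$.

Let $\mathcal X$ be the ball of radius $3$. The policy $x$ plays the action $x$ at both stages, at cost

$$
\tfrac12\|x\|^2+h_S(x)-\sigma\langle v+\mu_\omega e_0,x\rangle.\tag{9}
$$

The expert plays $0$, which always costs zero. Hence $f(x;s)$ equals (9), and Assumption 1 holds with $\alpha=1$ and $G=6$.

The nonquadratic part of (9) is $3$-Lipschitz, so every unconstrained empirical minimizer lies in $\mathcal X$. The minimization therefore separates over the blocks and the memory coordinate.

The initial state has $n=0$, $S=\emptyset$ and $v=0$, with an independent uniform tag and sign. The second state has a random mask and a fresh uniform tag and sign, all independent. Its pair $(n,v)$ is independent of these, with a law that depends on the memory coordinate of the first action. Whatever this law is, the sign has mean zero, so

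$$
F(y,x)=\tfrac12\|x\|^2+\tfrac12\mathbb E_Sh_S(x)=\Delta(x).\tag{10}
$$

This proves claims 1 and 2 of the theorem.

To specify the law of $(n,v)$, we first describe an *ideal process* with access to the history. Let $v_j$ be the first vector of $\mathcal V_j$ that lies in no mask sampled before epoch $j$, and let $v_j=0$ if there is none. In iteration $n$, second-stage states receive the label $n$. They receive the direction $v_j$ during epoch $j$, and the direction $0$ outside the epochs.

A transition that sees only the action can reproduce this process. After $t$ samples, the memory coordinate of the minimizer is

$$
\frac1t\sum_{i\le t}\sigma_i\mu_{\omega_i}.
$$

If the tags are distinct, linear independence implies that this number is nonzero and determines the set of records. It therefore determines $t$ and, through the labels, the iteration in which each mask appeared.

There are finitely many such numbers. At each of them, let the transition output the pair $(n,v)$ prescribed by the ideal process. Take $x_1=0$, and at memory value $0$ use the pair prescribed for the first iteration. Elsewhere, interpolate the transition probabilities smoothly.

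Couple the two processes by using the same stages, masks, tags and signs. They agree whenever all $M$ tags are distinct, which has probability at least $1/2$. In the ideal process, the block coordinates of $x_{N+1}$ are independent of the tags. By (10),

$$
\mathbb E\Delta(x_{N+1})\ge\tfrac12\,\mathbb E_{\rm ideal}\Big[\tfrac12\mathbb E_Sh_S(x_{N+1})\Big],\tag{11}
$$

where $S$ is a fresh mask.

**The cost of one scale.** Work in the ideal process, and fix $j\in\mathcal J$. Let $A$ be the number of samples before epoch $j$ whose mask selected block $j$. Then $\mathbb EA\le M/(2\sqrt j)$, so $A\le4M/\sqrt j$ with probability at least $7/8$.

Given such a value of $A$, the vectors of $\mathcal V_j$ avoid all these masks independently, each with probability $2^{-A}$. The probability that none does is at most

$$
\exp(-|\mathcal V_j|2^{-A})\le\exp(-e^{M/\sqrt j})<1/8.
$$

Hence $v_j\ne0$ with probability at least $3/4$.

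Condition on a history before epoch $j$ for which $v_j\neq0$. Let $\Sigma$ be the sum of the signs of the second-stage samples in epoch $j$. Let $H$ be the number of the last $2j$ samples whose mask contains $v_j$.

The joint law of $(\Sigma,H)$ depends only on $j$. The variable $\Sigma$ is a sum of $j$ independent variables that equal $0$ with probability $1/2$ and $\pm1$ with probability $1/4$ each. The variable $H$ is binomial with $2j$ trials and success probability $1/(4\sqrt j)$. As $j\to\infty$, $\Sigma/\sqrt j$ converges in law to $\mathcal N(0,1/2)$, and $H/\sqrt j$ converges in probability to $1/2$. We can thus fix universal constants $j_0\ge12$ and $c_0>0$ such that

$$
\Pr\big(1.2\sqrt j\le\Sigma-H\le1.6\sqrt j\big)\ge c_0\qquad\text{for all }j\ge j_0.
$$

On this event, $r=(\Sigma-H)/M$ lies in $[1.2\rho_j,1.6\rho_j]$. By (8), the gradient of the final empirical objective in block $j$, at the point $rv_j$, is

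$$
(Mr+H-\Sigma)\,v_j=0.
$$

So block $j$ of $x_{N+1}$ equals $rv_j$. Its contribution to $\frac12\mathbb E_Sh_S(x_{N+1})$ is

$$
\frac12\cdot\frac1{\sqrt j}\cdot\frac12\,(r-\rho_j)\ge\frac1{20M}.
$$

Summing over the blocks in (11) gives $\mathbb E\Delta(x_{N+1})\ge3c_0|\mathcal J|/(160M)$. Together with (7), this proves claim 3. ∎

## 6 REMOVING THE LOGARITHM

The construction requires that the sampling policy keep changing near the end of the run, and that small changes in it have a large effect on the state distribution. If either requirement fails, the dependence on $d$ disappears.

### 6.1 Freezing the Sampling Policy

Let $n_0=\lceil N/2\rceil+1$. Use $x_{n_0}$ to collect all samples from iteration $n_0$ onward, and return the minimizer $\hat x$ of all $M$ losses.

**Corollary 2.** *Under Assumptions 1 and 2, $\mathbb E\Delta(\hat x)\lesssim G^2R_N/\alpha$ in every dimension.*

*Proof.* Let $k=m\lceil N/2\rceil$ and $j=M-k\in[M/3,M/2]$. The first $k$ samples are unchanged, so Lemma 2 still holds at time $k$. Every later $b_t$ equals $b_{k+1}$ of the original run, so $\mathbb Eb_t^2\lesssim R_N$. These are the only estimates used in the proof of Lemma 4. The last $j$ samples are conditionally i.i.d., so the replacement argument in the proof of Theorem 1 verifies the hypothesis of Lemma 4 with $\gamma=2$. ∎

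### 6.2 Continuity in Total Variation

To study mixing with the expert, Cheng and Boots (2018, Section 6.1) assume that the state distribution is Lipschitz in total variation. Their condition implies the hypothesis below with $\lambda\le1$. It therefore rules out the logarithm, which Assumption 2 alone does not.

**Corollary 3.** *Suppose that Assumptions 1 and 2 hold, and that $\mathrm{TV}(\mathcal D_y,\mathcal D_{y'})\le\lambda\frac\alpha G\|y-y'\|$ for all $y,y'\in\mathcal X$. Then the unmodified algorithm satisfies*

$$
\mathbb E\Delta(x_{N+1})\lesssim\frac{G^2}{\alpha}\Big(R_N+\frac{\ln(2+\lambda)}{M}\Big).
$$

*Proof.* If $2+\lambda>M$, the claim follows from (3). Otherwise normalize as in Section 5.2, let $j=\lfloor M/(2+\lambda)\rfloor$, and fix $t>M-j$.

Construct a second run that shares the first $t-1$ samples and redraws $s_t$ independently. Couple each later pair of samples maximally, given the joint past. Let $K_i$ count the disagreements among the first $i$ samples.

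The two policies that generate sample $i+1$ either coincide or were each fitted to at least $M/2$ samples. By (P), they differ by at most $4K_i/M$. Hence $\mathbb EK_{i+1}\le(1+4\lambda/M)\mathbb EK_i$ for $i\ge t$. It follows that $\mathbb EK_M\le e^4$ and $\mathbb E\|z_M-z_M'\|\le2e^4/M$.

Given the first $t-1$ samples, the second run has the law of the first and is independent of $s_t$. Thus $\mathbb E\ell_t(z_M')=\mathbb EF(y_t,z_M)$. Lemma 4 now applies with $\gamma=2e^4$ and $M/j\le2(2+\lambda)$. ∎

## 7 CONCLUSION

We determined the worst-case expected error of the last policy of value aggregation with constant batches. Growing batches are unnecessary for convergence. The dimension has no effect on the rate up to the square root of the sample size, and a logarithmic effect beyond it. This effect is present even when the stability constant is zero, and it disappears if the sampling policy is frozen halfway through the run.

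Two refinements remain open. Our constants are not uniform as $\theta$ approaches $1/2$ or $1$. In addition, the high-probability bound (4) has $M$ inside the logarithm where the sharp expectation bound has $N$, which matters when $m$ is superpolynomial in $N$.

## References

Beretta, G., Cesari, T., and Colomboni, R. (2026). The last iterate of the projected stochastic subgradient method pays a logarithm, even in dimension one. arXiv:2610.30143.

Bibaut, A., Chambaz, A., Dimakopoulou, M., Kallus, N., and van der Laan, M. (2021). Risk minimization from adaptively collected data: Guarantees for supervised and policy learning. arXiv:2106.01723.

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *Journal of Machine Learning Research*, 2.

Carmon, D., Livni, R., and Yehudayoff, A. (2023). The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398.

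Cheng, C.-A. and Boots, B. (2018). Convergence of value aggregation for imitation learning. In *AISTATS*.

Cheng, C.-A., Lee, J., Goldberg, K., and Boots, B. (2020). Online learning with continuous variations: Dynamic regret and reductions. In *AISTATS*.

Drusvyatskiy, D. and Xiao, L. (2023). Stochastic optimization with decision-dependent distributions. *Mathematics of Operations Research*, 48.

Farina, G. and Perdomo, J. C. (2026a). The stability of online algorithms in performative prediction. arXiv:2602.24207.

Farina, G. and Perdomo, J. C. (2026b). Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065.

Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: The dimension strikes back. In *NeurIPS*.

Harvey, N., Liaw, C., Plan, Y., and Randhawa, S. (2019). Tight analyses for non-smooth stochastic gradient descent. In *COLT*.

Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. In *ICML*.

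Klochkov, Y. and Zhivotovskiy, N. (2021). Stability and deviation optimal risk bounds with convergence rate $O(1/n)$. In *NeurIPS*.

Liu, Z. and Zhou, Z. (2024). Revisiting the last-iterate convergence of stochastic gradient methods. In *ICLR*.

Mendler-Dünner, C., Perdomo, J. C., Zrnic, T., and Hardt, M. (2020). Stochastic optimization for performative prediction. In *NeurIPS*.

Perdomo, J. C., Zrnic, T., Mendler-Dünner, C., and Hardt, M. (2020). Performative prediction. In *ICML*.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22.

Ross, S. and Bagnell, J. A. (2014). Reinforcement and imitation learning via interactive no-regret learning. arXiv:1406.5979.

Ross, S., Gordon, G. J., and Bagnell, J. A. (2011). A reduction of imitation learning and structured prediction to no-regret online learning. In *AISTATS*.

Schliserman, M., Sherman, U., and Koren, T. (2025). The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. In *ALT*.

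Schütz, G. M. and Trimper, S. (2004). Elephants can always remember: Exact long-range memory effects in a non-Markovian random walk. *Physical Review E*, 70.

Shalev-Shwartz, S., Shamir, O., Srebro, N., and Sridharan, K. (2009). Stochastic convex optimization. In *COLT*.

Shamir, O. and Zhang, T. (2013). Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In *ICML*.

Zamani, M. and Glineur, F. (2025). Exact convergence rate of the last iterate in subgradient methods. *SIAM Journal on Optimization*.

## Appendix A: Proofs

### Proof of Proposition 1 for $\theta=1/2$

By (6), $\Psi_t-\Psi_{t-1}\le-\ell_t(z_{t-1})+1/t$. By (5), every $z\in\mathcal X$ satisfies

$$
F(y_t,z)\ge\tfrac12\|z\|^2-\tfrac12\|y_t\|\|z\|\ge-\tfrac12\|z\|\,\|y_t-z\|.
$$

If sample $t$ belongs to iteration $n$, then

$$
\|y_t-z_{t-1}\|\le4/n\le4\min\{1,m/t\}.
$$

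This follows from (6) when $n\ge2$, and from the diameter bound when $n=1$.

Let $Q_t=\sqrt{\Psi_t+1+\ln M}$. By (6) and $z_0=0$, we have $\|z_{t-1}\|\le2Q_{t-1}/\sqrt t$. Therefore

$$
Q_t-Q_{t-1}\le\frac{\Psi_t-\Psi_{t-1}}{2Q_{t-1}}\le\frac{2\min\{1,m/t\}}{\sqrt t}+\frac{1}{2t\sqrt{1+\ln M}}+\eta_t,
$$

where $\eta_t=\big(F(y_t,z_{t-1})-\ell_t(z_{t-1})\big)/(2Q_{t-1})$ is a martingale difference bounded by $2/\sqrt t$.

The first terms sum to at most $8\sqrt m$. Azuma's inequality then gives, for every $k\le M$,

$$
\|\Psi_k\|_{\psi_1}\lesssim m+\ln M\lesssim m+\ln N\asymp MR_N.
$$

This is the first claim. By (6), it also gives $\|x_n\|_{\psi_2}\lesssim\sqrt{NR_N/n}$ for $n\ge2$. The same bound holds for $n=1$, because $NR_N\ge1/4$. The claim about $b_t$ follows directly, and the claim about $\bar b$ follows by averaging over $n$. ∎

### Proof of Lemma 3

As in Carmon et al. (2023), we split each loss into a linear part and a nonnegative Bregman divergence. Define

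$$
D_t(x)=\ell_t(x)-\langle\nabla\ell_t(0),x\rangle,\qquad W(x)=\frac1M\sum_t\big(\mathbb E_{t-1}D_t(x)-D_t(x)\big),
$$

$$
g=\frac1M\sum_t\big(\nabla_2F(y_t,0)-\nabla\ell_t(0)\big).
$$

Each $D_t$ is nonnegative and $2$-Lipschitz. Let $\mathcal K=\{x\in\mathcal X:\|x\|\le r\}$. Optimality of $0$ gives $\langle\nabla\phi(0),x\rangle\ge0$ on $\mathcal X$. Together with Assumption 2, this shows that for $x\in\mathcal K$,

$$
\frac1M\sum_t\mathbb E_{t-1}D_t(x)\le V(x):=\phi(x)+2\bar br.
$$

**A single pair.** Fix $p,p'\in\mathcal K$, a number $a\ge2\|p-p'\|$ with $a>0$, and $\gamma\in(0,1]$. The variable $X_t=D_t(p)-D_t(p')$ satisfies

$$
|X_t|\le a,\qquad X_t^2\le a\big(D_t(p)+D_t(p')\big).
$$

Since $e^{-u}\le1-u+u^2$ for $|u|\le1$,

$$
\mathbb E\exp\Big(\frac\gamma a\sum_t(\mathbb E_{t-1}X_t-X_t)-\frac{\gamma^2}{a^2}\sum_t\mathbb E_{t-1}X_t^2\Big)\le1.
$$

By Markov's inequality, with probability at least $1-e^{-q}$,

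$$
W(p)-W(p')\le\gamma\big(V(p)+V(p')\big)+\frac{aq}{\gamma M}.\tag{12}
$$

**Chaining.** For $i\ge0$, let $\varepsilon_i=2^{-i}\varepsilon$. Cover $\mathcal K$ by at most $(5r/\varepsilon_i)^d$ nonempty compact subsets of diameter at most $\varepsilon_i$. Represent each subset by a point that minimizes $\phi$ on it. These points are deterministic, and every $x\in\mathcal K$ has a level-$i$ representative $p_i(x)$ with

$$
\|p_i(x)-x\|\le\varepsilon_i,\qquad V(p_i(x))\le V(x).
$$

For each $i$, consider the ordered pairs of representatives from the union of levels $i$ and $i+1$ that lie within distance $3\varepsilon_i$. There are at most $4(10r/\varepsilon_i)^{2d}$ such pairs. Apply (12) to each of them, with

$$
a=6\varepsilon_i,\qquad\gamma_i=\frac{2^{-i/2}}{16},\qquad q_i=C_2(i+1)\Big(d\ln\frac{2r}{\varepsilon}+\ln\frac2\delta\Big).
$$

If the universal constant $C_2$ is large enough, all these inequalities hold together with probability at least $1-\delta/2$.

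Let $x,x'\in\mathcal K$ satisfy $\|x-x'\|\le\varepsilon$. Since $W$ is continuous, we can telescope $W(x)-W(x')$ along the chain

$$
\dots,\ p_1(x),\ p_0(x),\ p_0(x'),\ p_1(x'),\ \dots
$$

We have $\gamma_0+2\sum_i\gamma_i<1/2$ and $\sum_i(i+1)2^{-i/2}<\infty$. Hence, for a universal constant $C_3$,

$$
W(x)-W(x')\le\tfrac12\big(V(x)+V(x')\big)+\frac{C_3\varepsilon}{M}\Big(d\ln\frac{2r}{\varepsilon}+\ln\frac2\delta\Big).\tag{13}
$$

**Completing the comparison.** Each $F(y_t,\cdot)-\phi$ is $b_t$-Lipschitz, so

$$
\phi(x)-\phi(x')\le\frac{L_M(x)-L_M(x')}{M}+W(x)-W(x')+\big(\|g\|+\bar b\big)\varepsilon.
$$

The first term on the right is nonpositive by hypothesis. Substituting (13) and using $\varepsilon\le r$ gives

$$
\tfrac12\phi(x)\le\tfrac32\phi(x')+\big(3\bar b+\|g\|\big)r+\frac{C_3\varepsilon}{M}\Big(d\ln\frac{2r}{\varepsilon}+\ln\frac2\delta\Big).
$$

By Azuma's inequality, $\|g\|^2\le8\ln(4/\delta)/M$ with probability at least $1-\delta/2$. The lemma follows from $(3\bar b+\|g\|)r\lesssim r^2+\bar b^2+\|g\|^2$. ∎
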